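\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\code}{code}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\title{Global EDF schedulability of sporadic tasks on two processors\\
is undecidable in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The antichain algorithm of Lindstr\"om, Geeraerts and Goossens~\cite{LGG}
decides whether a sporadic task set is schedulable when jobs are released at
integer instants. Multiplying all task parameters by an integer refines the
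clock, and can change the verdict. We ask how many multiples must be tested
before the verdict is known for all of them. For global EDF with constrained
deadlines, on any fixed number $m\geq2$ of identical processors, we prove that
no computable number is enough: it is undecidable whether all multiples of a
task set are schedulable. Equivalently, global EDF schedulability is
undecidable when release times are real numbers. This holds for a fixed, very
large number of tasks with fixed periods and deadlines, the only input being
their rational execution times.
\end{abstract}

\section{Introduction}

This paper is about exact schedulability tests for sporadic tasks with
constrained deadlines on identical processors. Baker and Cirinei~\cite{BC}
reduced the problem to reachability in a finite automaton. Lindstr\"om,
Geeraerts and Goossens~\cite{LGG} then accelerated the search by means of a
simulation relation. The automaton is finite because every event happens on a
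clock tick.

The experiments of~\cite{LGG} use EDF on two processors, and leave out every
task set that is an integer multiple $k\tau$ of a smaller one. The automaton of
$k\tau$ describes the same tasks as that of $\tau$, under a clock that is $k$
times finer. It has more behaviours, and $2\tau$ may fail although $\tau$ does
not. If jobs are triggered by events that are not aligned on ticks, all the
multiples matter. One would hope that some multiple, computable from $\tau$,
settles them all. We show that there is none.

\paragraph{Related work.}
In discrete time, Bonifaci and Marchetti-Spaccamela~\cite{BM} placed
schedulability in polynomial space. They also showed that preemption between
ticks does not affect feasibility, provided that releases stay on ticks.
Geeraerts, Goossens and Lindstr\"om~\cite{GGL} proved PSPACE-completeness when
the scheduler is part of the input.

In continuous time, the closest work is that of Sun and Lipari~\cite{SL}. They
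apply simulation-based pruning to linear hybrid automata, and prove that global
\emph{fixed-priority} schedulability is decidable for constrained deadlines.
EDF on one processor is decidable too, by a demand criterion that is invariant
under scaling~\cite{BMR}. Undecidability is known for task
automata~\cite{FKPY,KSY}, where releases are controlled by a timed automaton.
A sporadic task set has no such controller: any job may be postponed or
omitted, independently of the other tasks. We know of no earlier decidability
or undecidability result for global EDF on sporadic tasks in continuous time.

We reduce from emptiness of probabilistic automata, in the form proved by
Rote~\cite{Rote}. Turning emptiness into a question on long-run gain is an idea
from unobservable Markov decision processes~\cite{MHC,CLSZ}. Using the
arithmetic of periods to choose which jobs meet goes back to Leung and
Merrill~\cite{LM}.

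\paragraph{This research.}
We prove that continuous-time global EDF schedulability of constrained-deadline
tasks is undecidable for each $m\geq2$ (Theorem~\ref{thm:main}). It follows
that the first unschedulable multiple has no computable bound, and that no
sound algorithm certifies all schedulable sets, even if it may run forever on
the others (Corollary~\ref{cor:main}).

The proof stores real numbers in the release times of short jobs. These jobs
meet in groups, and a group keeps both processors busy only if the stored
numbers satisfy a prescribed inequality. One long task can miss a deadline, but
only if the short jobs get far ahead of their nominal pace while the groups
waste almost nothing. This is possible exactly when a given probabilistic
automaton accepts some word.

\paragraph{Paper organization.}
Section~\ref{sec:problem} states the problem and the results.
Section~\ref{sec:registers} presents the undecidable problem we start from, and
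Section~\ref{sec:tasks} translates it into a task set.
Sections~\ref{sec:accept} and~\ref{sec:reject} prove the two directions of the
reduction. Section~\ref{sec:conclusions} concludes.
Appendix~\ref{app:drift} proves a lemma used in Section~\ref{sec:reject}.

\section{Problem definition}\label{sec:problem}

A task $\tau_i$ has a minimum interarrival time (or period) $T_i$, a relative
deadline $D_i\leq T_i$ and an execution time $C_i$, all positive and rational.
A \emph{release pattern} gives each task a finite or infinite sequence of
nonnegative real release times, at least $T_i$ apart. A job needs exactly $C_i$
units of processing, and is \emph{active} from its release to its completion.
At every instant, global EDF runs the $m$ active jobs with earliest deadlines,
or all of them if there are fewer. Ties favour the smaller task index. An
active job that is not running \emph{waits}.

\begin{definition}[Schedulability]
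A task set $\tau$ is \emph{schedulable in continuous time} if no release
pattern makes EDF miss a deadline. If its parameters are integers, it is
\emph{schedulable in discrete time} if no pattern with integer release times
does so. The task set $k\tau$ is obtained by multiplying all parameters by $k$.
\end{definition}

Schedulability in discrete time is the property decided in~\cite{LGG}: the
automaton $A(\tau,\mathsf{Run}_{\mathrm{EDF}})$ reaches no state in which an
active task has negative laxity.

As an example, let $m=2$, and let $(T_i,D_i,C_i)$ be $(2,2,2)$ for $\tau_1$ and
$(2,2,1)$ for $\tau_2$ and $\tau_3$. In discrete time, at most one unit job is
left over from any tick. Hence $\tau_1$ never waits, and a leftover job runs in
the next tick. So $\tau$ is schedulable in discrete time. In $2\tau$, releasing
$\tau_2$ and $\tau_3$ at time $0$ and $\tau_1$ at time $1$ makes $\tau_1$ miss.
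In general, the multiples of $\tau$ together capture continuous time.

\begin{lemma}\label{lem:scale}
Let $\tau$ have integer parameters. If $\tau$ is schedulable in continuous
time, then every $k\tau$ is schedulable in discrete time. Otherwise, only
finitely many are.
\end{lemma}
\begin{proof}
Integer patterns of $k\tau$ correspond to patterns of $\tau$ with releases in
$\frac1k\mathbb Z$. This gives the first claim. Now take a pattern with a miss,
keep the finitely many jobs released before the first missed deadline, and round
their releases down to $\frac1k\mathbb Z$. As the parameters are integers, the
pattern remains legal and equal deadlines remain equal. For large $k$ the
priority order of the jobs is thus unchanged. Under a fixed priority order, the
set of instants at which each job runs varies continuously, in measure, with
the releases, by induction on priority. A job that lacked a positive amount of
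processing therefore still does so for large $k$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $m\geq2$ there are a number $n$ and rationals $D_i\leq T_i$
$(1\leq i\leq n)$ such that the following problem is undecidable: given
rational execution times $C_1,\ldots,C_n$, is the task set schedulable in
continuous time by global EDF on $m$ processors?
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $m\geq2$, and consider global EDF on sets of $n$ constrained-deadline tasks
with integer parameters, with $n$ as above.
\begin{enumerate}
\item It is undecidable whether all multiples of $\tau$ are schedulable in
discrete time.
\item For every computable function $\beta$, there is a $\tau$ such that
$k\tau$ is schedulable in discrete time for all $k\leq\beta(\tau)$, but for
only finitely many $k$.
\item The task sets that are schedulable in continuous time are not
recursively enumerable.
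\end{enumerate}
\end{corollary}
\begin{proof}
Continuous-time schedulability is invariant under scaling, so we may clear
denominators in Theorem~\ref{thm:main}. Lemma~\ref{lem:scale} then gives the
first claim. If the second failed, testing $\beta(\tau)$ multiples would decide
the problem. Testing all multiples in turn enumerates the unschedulable sets,
which gives the third.
\end{proof}

\section{An undecidable problem on registers}\label{sec:registers}

The only undecidability result we need is the following.

\begin{theorem}[Rote {\cite[Theorem 1(d)]{Rote}}]\label{thm:rote}
There are fixed rational stochastic matrices $P_1,P_2$ of size $28\times28$ and
a fixed $0/1$ vector $\chi$ such that it is undecidable, given a rational
probability vector $\pi$, whether some word $j_1\cdots j_l\in\{1,2\}^*$
satisfies $\pi^{T}P_{j_1}\cdots P_{j_l}\chi>1/28$.
\end{theorem}

We first make this a statement about factors of infinite words. Given matrices
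$M_0,M_1$, a row vector $f$ and a column vector $u$, let
$\val(a_1\cdots a_l)=fM_{a_l}\cdots M_{a_1}u$. Call $u$ \emph{rejecting} if all
binary words have nonnegative value. Call $u$ \emph{accepting} if some infinite
binary word has no factor of positive value, and contains some factor of
negative value infinitely often.

\begin{lemma}\label{lem:code}
There are fixed $d\times d$ matrices $M_0,M_1$ and a fixed vector $f$, all with
nonnegative integer entries, such that no algorithm separates the accepting
from the rejecting vectors $u\in(\mathbb Q\cap[-1,1])^d$.
\end{lemma}
\begin{proof}
Let $N_j$ be a positive multiple of $\mathrm{diag}(P_j^T,1)$ with integer
entries, and let $u'=(-\pi,1/28)$ and $f'=(\chi^T,1)$. Then
$f'N_{j_l}\cdots N_{j_1}u'$ is negative exactly when $w=j_1\cdots j_l$
satisfies the inequality of Theorem~\ref{thm:rote}.

Put $\code(1)=10$ and $\code(2)=110$, and take the six-state deterministic
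automaton, without sink, for the words $00\code(w)0$. Use one block of
coordinates for each state. The matrix $M_a$ moves each block along its
$a$-transition, or erases it if there is none. It applies $N_j$ when the
transition completes $\code(j)$, and the identity otherwise. Put $u'$ in the
initial block of $u$ and $f'$ in the final block of $f$, with zeros elsewhere.
The word $00\code(w)0$ then has the value computed above, and all words of
another form have value $0$.

If no $w$ satisfies the inequality, $u$ is rejecting. If $w$ does, then $u$ is
accepting, because $00\code(w)0$ is the only factor of $(0\code(w))^\omega$
that the automaton accepts.
\end{proof}

Next we encode the matrices by monotone maps. For $1\leq i,j\leq d$, let
$A_a(0,j)=f_j$ and $A_a(i,j)=M_a(i,j)+f_j$. Fix an integer $K>d$ that is at
least twice every row sum of $A_0$ and $A_1$. Put $\delta=10$, $\eta=22$ and
$u_0=0$. For $X=(X_0,\ldots,X_d)$ and $0\leq i\leq d$, define
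\[
\Phi_a(X)_i=\delta+u_i+X_0+\frac1K\sum_{j=1}^dA_a(i,j)(X_j-X_0).
\]
Each coordinate is a constant plus a convex combination of the $X_j$. The
\emph{orbit} of a binary sequence $a_0a_1\cdots$ is given by
$X^0=(10,\ldots,10)$ and $X^{t+1}=\Phi_{a_t}(X^t)$. Its \emph{advance} is
$\ell_t=10+t\delta-X_0^t$. Intuitively, the coordinates are delays that
nominally grow by $\delta$ per step, and the advance is the delay saved so far.

\begin{lemma}\label{lem:orbit}
Every orbit satisfies $|X_i^t-X_0^t|\leq2$ and $|\ell_{t+1}-\ell_t|\leq1$. If
$u$ is rejecting, then $\ell_t\leq0$ on every orbit. If $u$ is accepting, then
$\ell_t$ is nondecreasing and unbounded on some orbit.
\end{lemma}
\begin{proof}
Let $V^t=(X_i^t-X_0^t)_{1\leq i\leq d}$. Then $V^0=0$,
$V^{t+1}=u+M_{a_t}V^t/K$ and $\ell_{t+1}-\ell_t=-fV^t/K$. The two bounds follow
by induction from the choice of $K$. The other claims follow from
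$fV^t=\sum_{j=0}^{t-1}K^{-j}\val(a_{t-j}\cdots a_{t-1})$.
\end{proof}

Finally, we split one step of an orbit into simple constraints. The
\emph{registers} are $x_i$, $x_i'$, $y_{a,i}$ and $z_a$, for $0\leq i\leq d$
and $a\in\{0,1\}$. The \emph{operands} $q_1,\ldots,q_K$ of $y_{a,i}$ consist of
$A_a(i,j)$ copies of $x_j$ for each $j\geq1$, completed by copies of $z_a$.
Writing $v^+=\max\{v,0\}$, the constraints are, for all $a$ and $i$:
\begin{align}
&z_a\geq x_0-4,\qquad x_i'\geq y_{a,i}+6+\delta+u_i,\label{eq:shift}\\
&\textstyle\sum_{j=1}^K(q_j-y_{a,i})^+=6K,\label{eq:mean}\\
&|z_0-z_1|=4.\label{eq:choice}
\end{align}

\begin{lemma}\label{lem:valuation}
For every orbit there are valuations $v^0\leq v^1\leq\cdots$ of the registers
such that $v^t$ satisfies (\ref{eq:shift})--(\ref{eq:choice}), has $x=X^t$ and
$x'=X^{t+1}$, and takes its values in
$[t\delta-\ell_t,\,t\delta-\ell_t+\eta]$.
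\end{lemma}
\begin{proof}
Set $z_{a_t}=X_0^t$ and $z_{1-a_t}=X_0^t-4$, and let $y_{a,i}$ be the mean of
its operands minus $6$. All operands lie in $[X_0^t-4,X_0^t+2]$, which gives
(\ref{eq:mean}). The mean is at least $X_0^t-1$ for $a=a_t$. For the other
letter it is at most $X_0^t-1$, since at least half of the operands are $z_a$.
The second constraint in (\ref{eq:shift}) is an equality for $a=a_t$, so it
holds for both letters. Relative to $X_0^t$, the registers $x$, $z$, $y$ and
$x'$ stay in $[-2,2]$, $[-4,0]$, $[-10,-4]$ and $[8,12]$ respectively. This
gives the range. It also gives monotonicity, because $X_0^{t+1}\geq X_0^t+9$.
\end{proof}

\section{Formal definition of the task set}\label{sec:tasks}

We build a task set $\tau(u)$ for $m=2$. The construction uses two large
integers $W\geq6K+2\eta$ and $R$, fixed in Appendix~\ref{app:drift}. They do
not depend on $u$. We call the execution time of a task its \emph{size}.

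\begin{definition}[Wires]
Let $s=3K+1$. Each register $q$ has a \emph{wire} $q[j]$ in every \emph{slot}
$j\in\{0,\ldots,s\}$. A wire consists of two tasks of size $W$, its \emph{head}
and its \emph{tail}.
\end{definition}

Intuitively, $q[j]$ is released $jW+v$ time units after a reference instant,
where $v$ is the value of $q$. If the registers have nearby values, heads in
consecutive slots overlap by the positive part of the difference.

\begin{definition}[Tests]
A \emph{solo test} consists of a single wire, and every wire has one. Every
other test consists of a set $S$ of wires, two numbers $o$ and $c$, and two
tasks of its own: a \emph{beam} of size $c-o$ and a \emph{filler} of size
$c+o-2W|S|$. A filler of size zero is omitted. A \emph{pair test with bound
$b$} has $|S|=2$, $o=0$ and $c=b+2W$. We include the following pair tests:
\begin{enumerate}
\item $\{q[i],q[j]\}$ with bound $\max\{2,|i-j|\}W$, for $i\neq j$;
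\item $\{q[i],q'[j]\}$ with bound $|i-j|W+\eta$, for $q\neq q'$ and
$|i-j|\geq2$;
\item $\{q'[0],q[s]\}$ with bound $sW-\alpha$, for each constraint
$q'\geq q+\alpha$ in (\ref{eq:shift}).
\end{enumerate}
The remaining tests have $c=(s+2|S|)W$:
\begin{enumerate}\setcounter{enumi}{3}
\item a \emph{mean test} for each $y_{a,i}$, with
$S=\{q_j[3j],\,y_{a,i}[3j+1]:1\leq j\leq K\}$ and $o=6K$;
\item the \emph{choice test}, with $S=\{z_0[0],z_1[0]\}$ and $o=W-4$;
\item the \emph{latch}, with $S=\{x_i'[3i],\,x_i[3i+1]:0\leq i\leq d\}$ and
$o=0$.
\end{enumerate}
One unit is cut from the filler of the latch. It forms a further task of that
test, the \emph{trigger}.
\end{definition}

The tasks of a test that is not solo thus have total size $2c$. All tasks
defined so far are called \emph{short}, and those other than the trigger are
called \emph{ordinary}. Ordinary tasks have size greater than $2$. We give the
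short tasks \emph{ranks} $1,\ldots,n_0$ in this order: heads, beams, tails by
decreasing slot, fillers, trigger. The number $n_0$ depends on none of $u$, $W$
and $R$.

Give the prime $2$ to the latch, and distinct primes larger than $2R$ to the
other tests. The \emph{frequency} $F_i$ of a short task is the product of the
primes of the tests it belongs to. Suppose that each short task releases a job
at every multiple of $1/F_i$, and consider a reduced fraction
$\varphi\in(0,1)$. If its denominator is the prime of a test, the jobs released
at $\varphi$ are exactly those of that test. If it is a product of several of
the primes, they are those of the wires common to the corresponding tests.

Let $F$ be the product of all the primes. Let $H$ be an integer that bounds the
total size of the short tasks for every $u$. Note that $H\geq2(s+1)W$. Put
\[
\sigma=(2n_0+4)H,\qquad h=5\sigma,\qquad \Theta=100hF^2 .
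\]

\begin{definition}[The task set $\tau(u)$]
The set $\tau(u)$ consists of the short tasks and two tasks $Q$ and $B$, with
the following parameters. Sums over $i$ range over the short tasks.
\[
\begin{array}{l|ccc}
&T&D&C\\\hline
\text{ordinary task of rank }i&(\Theta-\delta)/F_i&h+2iH&C_i\\
\text{trigger}&\Theta/2-\sigma&h+2n_0H&1\\
Q&\Theta&h&h\\
B&\Theta&\Theta&\Theta-\frac12\sum_i(F_i+1)C_i
\end{array}
\]
\end{definition}

Only execution times depend on $u$. Every task other than $B$ has a deadline
below $2h$ and a period above $100h$.

We first examine a test in isolation. Take one job of each of its tasks, and
run these jobs alone on two processors, smaller ranks first. The \emph{waste}
$\epsilon$ is the time during which exactly one job runs. A head released at
$\rho$ has the \emph{interval} $[\rho,\rho+W)$, and the \emph{overlap} is the
measure of the instants covered by at least two such intervals. Let $\rho^-(w)$
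and $\rho^+(w)$ be the earlier and the later of the two release times of a
wire $w$.

\begin{lemma}\label{lem:test}
For arbitrary release times, if $\epsilon<1$ then:
\begin{enumerate}
\item in a solo test, $\rho^+(w)-\rho^-(w)\leq\epsilon$;
\item in any other test, the overlap is at most $o+\epsilon$;
\item in a pair test, $\rho^-(w')\leq\rho^+(w)+b+2\epsilon$ for both orderings
$(w,w')$ of its wires;
\item in the latch, every other job runs together with the beam at some
instant.
\end{enumerate}
\end{lemma}
\begin{proof}
A solo test wastes $2\min\{W,\rho^+(w)-\rho^-(w)\}$. In any other test the
total work is $2c$, so the time during which some job runs is $c+\epsilon/2$.
For exactly $o+\epsilon/2$ of this time the beam is not running. This gives
claim~4. It also gives claim~2, because a head is active throughout its
interval, and the beam does not run while two heads are active.

In a pair test, let $[t_1,t_2]$ extend from the first execution of the beam to
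its completion. Then $t_2-t_1\leq c+\epsilon/2$. Jobs run for at most
$\epsilon/2$ before $t_1$, so $\rho^+(w)\geq t_1-\epsilon/2$. At least
$2W-\epsilon$ of the work of $w'$ is done beside the beam, one job at a time,
so $t_2\geq\rho^-(w')+2W-\epsilon$. These three inequalities give claim~3.
\end{proof}

\begin{lemma}\label{lem:perfect}
In a test that is not solo, release each tail with its head, and all remaining
jobs with the earliest head. Suppose that no three intervals meet, that the
overlap is exactly $o$, and that the releases span at most $c-2W(|S|-1)$. Then
the waste is zero.
\end{lemma}
\begin{proof}
Let the first release be at time $0$. Heads never wait, and they finish by
$c-W\leq c-o$. The beam therefore waits for exactly $o$, and finishes at $c$.
By any time $t<c$, the other jobs have received at most $t+o$ units. Their
released work exceeds this amount: it is at least $c+o-2W(|S|-1)$ before the
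last release, and is $c+o$ from then on. So both processors are busy throughout
$[0,c)$, which accounts for all the work.
\end{proof}

We now turn to the EDF schedule of the whole set.

\begin{lemma}\label{lem:response}
For any release pattern of $\tau(u)$, the following hold up to the first missed
deadline.
\begin{enumerate}
\item A short job is active for at most $H$ time units outside the instants at
which $B$ and $Q$ both run. In particular, it finishes within $h+H$ of its
release.
\item A short job that is active together with a job of $Q$ released at $\rho$
has its deadline after $\rho+h+H$. Jobs of $Q$ never wait.
\item Among simultaneously active short jobs that meet no job of $Q$, EDF
follows the ranks.
\end{enumerate}
Consequently, the first missed deadline can only be one of $B$.
\end{lemma}
\begin{proof}
Between the release and the deadline of a short job, at most one job of each
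task other than $B$ is ever active. While the job is active, some short job
runs, unless $B$ and $Q$ hold both processors. This proves claim~1. A short job
released by $\rho-H$ therefore does not meet the job of $Q$ released at $\rho$.
Since $D_i\geq h+2H$, the bound in claim~2 follows, and only $B$ can precede
$Q$. The jobs in claim~3 are released at most $H$ apart, while their relative
deadlines differ by at least $2H$.
\end{proof}

\section{Accepting instances miss a deadline}\label{sec:accept}

Intuitively, $Q$ lets a job of $B$ postpone short jobs, which then delay the
next job of $B$ in full. As the advance grows, the short jobs arrive earlier
and earlier, until the trigger can fit in one more job.

\begin{lemma}\label{lem:accept}
If $u$ is accepting, $\tau(u)$ is not schedulable in continuous time on two
processors.
\end{lemma}
\begin{proof}
Take an orbit with nondecreasing, unbounded advance, and the valuations of
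Lemma~\ref{lem:valuation}. Let $N$ be the last index with $\ell_N\leq h-2H$.
Then $\ell_N>h-2H-1$. We describe a pattern up to a translation of time, and
may assume that it causes no miss before the one we exhibit.

For $0\leq t\leq N$, release $B$ at $r_t=t\Theta$ and $Q$ at $r_t+2H-h$. For
each multiple $\varphi\in[0,1)$ of $1/F_i$, release short task $i$ at
$(t+\varphi)(\Theta-\delta)$ plus an offset. Both tasks of $q[j]$ have offset
$jW+v(q)$. Here $v=v^t$ if $\varphi<1/2$, and $v=v^{t+1}$ if $\varphi>1/2$. At
$\varphi=1/2$ we use $v^{t+1}$ for the registers $x_i$ and $v^t$ for the others.
Beams, fillers and the trigger take the least offset of a wire of their test.
Offsets never decrease, so the pattern is legal.

Consider the group of jobs with given $t$ and $\varphi>0$. It runs far from the
other groups and from $Q$, while $B$ is active with a later deadline. We claim
that its waste is zero. This is clear for a solo test. For any other test it
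follows from Lemmas~\ref{lem:valuation} and~\ref{lem:perfect}, noting that
$x_i=x_i'$ at the latch.

Every remaining group consists of wires common to several tests. The two wires
of the choice test share no other test. So the group splits into single wires,
and pairs in slots $3j$ and $3j+1$ released at relative times $0$ and
$\Delta\in[W-\eta,W]$. Such a pair runs as follows:
\[
\begin{array}{c|c|c|c}
[0,\Delta)&[\Delta,W)&[W,W+\Delta)&[W+\Delta,2W)\\\hline
\text{first wire}&\text{both heads}&\text{second wire}&\text{both tails}
\end{array}
\]
It wastes nothing, and ends before slot $3j+3$ is released. This proves the
claim. The groups with $\varphi>0$ thus make each job of $B$ wait for
$\frac12\sum_i(F_i-1)C_i$ in total.

The jobs with $\varphi=0$ are released in
$[r_t-\ell_t,\,r_t-\ell_t+H]\subseteq[r_t+2H-h,\,r_t+H]$. We show by induction
that none of them runs before $r_t$. For $t=0$ this holds because $\ell_0=0$.
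If it holds for $t$, these jobs run one at a time beside $Q$ and finish by
$r_t+2H$. They make $B$ wait for a further $\sum_iC_i$, so $B$ finishes exactly
at $r_{t+1}$. Until then, it and the next job of $Q$ keep the next short jobs
waiting.

We now alter the end of the pattern. The last job of the trigger is released by
$r_N+\Theta/2-\ell_N+\eta\leq r_N+\Theta/2-h+3H$. The trigger may therefore be
released again at
\[
t^*=r_N+\Theta-h-(2n_0+1)H .
\]
Choose any wire, of frequency $F_i$. Its last two jobs have $\varphi=1-1/F_i$.
They form a group by themselves, because $F_i$ is divisible by the prime of
their solo test. Postpone the head to $t^*$ and the tail to $t^*+1/2$, and
release the trigger at $t^*$. The three deadlines precede $r_N+\Theta$. The
trigger runs for $1/2$ beside the head, and later for $1/2$ beside the tail. So
these jobs make $B$ wait for $W+1/2$ instead of $W$, and $B$ misses its
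deadline.
\end{proof}

\section{Rejecting instances are schedulable}\label{sec:reject}

We must now handle arbitrary release patterns. We will show that every miss is
preceded by a long stretch that has the structure used in
Section~\ref{sec:accept}.

\begin{definition}[Trace]
A \emph{trace} of integer length $L\geq0$ gives each head and each tail an
\emph{offset} at every multiple of $1/F_i$ in $[0,L]$, where $F_i$ is its
frequency. The offsets of each task are nondecreasing. A test with prime $p$
\emph{occurs} at every noninteger multiple of $1/p$ in $[0,L]$. At each
occurrence the offsets, read as release times, must satisfy claims 1--3 of
Lemma~\ref{lem:test} for some $\epsilon\geq0$. The sum of these $\epsilon$ over
all occurrences must be less than $1$.
\end{definition}

\begin{lemma}\label{lem:drift}
If $u$ is rejecting, then in every trace of length $L$ the offset of some head
or tail grows by at least $L\delta-2\eta-2$.
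\end{lemma}

Intuitively, the tests force the offsets to dominate an orbit, and no orbit has
a positive advance. The proof is in Appendix~\ref{app:drift}.

\begin{lemma}\label{lem:reject}
If $u$ is rejecting, $\tau(u)$ is schedulable in continuous time on two
processors.
\end{lemma}
\begin{proof}
Suppose that some pattern causes a miss. Let $r_t$ be the release time of job
$t$ of $B$, and call $[r_t,r_t+\Theta]$ \emph{window $t$}. By
Lemma~\ref{lem:response}, the first miss is that of $B$ in some window $N$.

\emph{Step 1: the slack of a window.}
A job \emph{blocks} in window $t\leq N$ if it runs there while $B$ waits. Let
$U_i$ be the time for which short task $i$ blocks, and $U_i'$ the part of it
spent beside $Q$. Then $B$ waits for $\frac12\sum_i(U_i+U_i')$. Let $e_t$ be
$\Theta-C_B$ minus this waiting time, so that
\begin{equation}\label{eq:slack}
2e_t=\sum_i(F_iC_i-U_i)+\sum_i(C_i-U_i').
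\end{equation}
We have $e_N<0$. For $t<N$, the job of $B$ finishes at $r_t+\Theta-e_t$.

Blocking jobs have deadlines in $(r_t,r_t+\Theta]$. So at most one job of $Q$
blocks. We call it $Q_t$, and note that $U_i'\leq C_i$. A blocking short job is
released after $r_t-h-H$ and by $r_t+\Theta-h-2H$. Since $H>\delta$, an
ordinary task has at most $F_i$ blocking jobs. The trigger has at most three.
If it has three, the first is released by $r_t-h+2\sigma$.

Thus all terms in (\ref{eq:slack}) are nonnegative, except that the trigger's
term in the first sum may be as low as $-1$. Call the window \emph{tight} if
$e_t<1/2$. In a tight window, every term of an ordinary task is less than $2$.
Hence each ordinary task has exactly $F_i$ blocking jobs, and one of them runs
beside $Q_t$.

A job is \emph{near} an instant if it is released within $10h$ of it. Each task
has at most one such job. Let $g_t$ be the work done before $r_t$ by the short
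jobs near $r_t$. Call window $t$ \emph{linked} if some short job released
before $r_t-H$ is still active at $r_t$.

\emph{Step 2: the last window.}
As $e_N<0$, window $N$ is tight and the trigger has three blocking jobs in it.
The first is released by $r_N-h+2\sigma$, so the window is linked. By
Lemma~\ref{lem:response}(1), some job of $Q$ released before $r_N$ runs until
at least $r_N-H$. Any later job of $Q$ is released no earlier than
$r_N+\Theta-h-H$. By Lemma~\ref{lem:response}(2), no short job blocks beside
such a later job. So $Q_N$ is released before $r_N$.

Only jobs near $r_N$ can run beside $Q_N$, and every short job near $r_N$ is a
blocking job. The two sums in (\ref{eq:slack}) are therefore at least $g_N-1$
and $g_N$. Hence $g_N<1/2$.

\emph{Step 3: going backwards.}
Let $t_0<N$ be the last window that is not linked. It exists because the first
window is not linked, by Lemma~\ref{lem:response}(1). Put
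$\omega_t=r_{t+1}-r_t-\Theta\geq0$. For a multiple $\varphi\in(0,1)$ of $1/F$,
let \emph{group $\varphi$} of window $t$ consist of the short jobs near
$r_t+\varphi\Theta$. We prove the following for $t=N-1,\ldots,t_0$, by downward
induction:
\begin{enumerate}
\item[(a)] Window $t$ is tight, and $Q_t$ is released before $r_t+1/2$.
\item[(b)] Each ordinary task has jobs near $r_t$ and $r_{t+1}$, which are
$F_i$ releases apart. Group $\varphi$ consists of one job of each short task
for which $\varphi F_i$ is an integer.
\item[(c)] The total waste $E_t$ of the groups satisfies
$E_t+2\omega_t\leq2g_{t+1}-2g_t$.
\end{enumerate}

Window $t+1$ is linked. By Lemma~\ref{lem:response}(1), a short job witnessing
this was already active while job $t$ of $B$ was running. So some short job
near $r_{t+1}$ runs at every instant between the completion of that job of $B$
and $r_{t+1}$. This means that
\begin{equation}\label{eq:gap}
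e_t+\omega_t\leq g_{t+1}.
\end{equation}
With (c) for the later windows, we obtain
$e_t+\omega_t+\cdots+\omega_{N-1}\leq g_N<1/2$. So window $t$ is tight. The
jobs $Q_t,\ldots,Q_N$ have increasing deadlines, hence are released at least
$\Theta$ apart. This gives (a).

An ordinary task has jobs beside $Q_t$ and $Q_{t+1}$, released within $2h$ of
$r_t$ and $r_{t+1}$. They are at most $F_i$ releases apart, as $T_i>100h$. They
are at least $F_i$ releases apart, because the former is the first of $F_i$
blocking jobs, all of which finish by $r_{t+1}$. Applying the minimum
separation from both ends, the $j$-th job after the former is released within
$3h$ of $r_t+j\Theta/F_i$. This proves (b) for ordinary tasks.

Each group therefore runs away from $Q$ and from all other short jobs, while
$B$ is active with a later deadline. It runs as it would in isolation, by
Lemma~\ref{lem:response}(3). A job of the trigger can block only beside $Q_t$
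or an ordinary blocking job, so it must be near $r_t$ or in a group. At most
two of its jobs are so placed, since three span at least $\Theta-2\sigma$. All
terms of (\ref{eq:slack}) are thus nonnegative in this window. Work done before
$r_t$ does not block, and neither does work done by a job running alone in its
group. The two sums are therefore at least $g_t+E_t$ and $g_t$, and
\[
2g_t+E_t\leq2e_t<1 .
\]
Together with (\ref{eq:gap}), this gives (c). The trigger has a job near $r_t$,
since otherwise its term in the second sum would be $1$. It also has a job in
group $1/2$. Otherwise the beam of the latch would exceed the rest of its group
by one unit, giving $E_t\geq1$. So the trigger is in no other group, which
completes (b).

\emph{Step 4: the contradiction.}
Summing (c) gives $\sum_{t=t_0}^{N-1}(E_t+2\omega_t)\leq2g_N<1$. Number the
jobs of each head and tail from $0$, starting with the job near $r_{t_0}$. Let
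its offset at $j/F_i$ be the release time of job $j$ minus $r_{t_0}+jT_i$.
Offsets are nondecreasing. Within a group, the same quantity is subtracted from
all release times. By Lemma~\ref{lem:test}, we obtain a trace of length $L+1$,
where $L=N-1-t_0$. Its offsets at $0$ are at least $-H$, because window $t_0$
is tight and not linked.

By Step 2, the trigger's job in the latch of window $N-1$ is released by
$r_N-\Theta/2-h+3\sigma$. By Lemmas~\ref{lem:test}(4)
and~\ref{lem:response}(1), the releases in that group span at most $2H$. So the
heads of the latch have offsets at most $L\delta-h+3\sigma+3H$ at $L+1/2$.

Every wire $w$ shares a pair test with a wire $w'$ of the latch, namely with
$x_0'[0]$ or $x_1'[3]$. In $(L,L+1/2)$ there occur, in this order, the solo
test of $w$, that pair test, and the solo test of $w'$. They show that both
offsets of $w$ at $L$ exceed the offset of the head of $w'$ at $L+1/2$ by at
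most $b+2\leq H$. Hence every offset grows by at most $L\delta-h+3\sigma+5H$ on
$[0,L]$. Lemma~\ref{lem:drift} now gives $h\leq3\sigma+5H+2\eta+2<5\sigma$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The execution times of $\tau(u)$ are computable from $u$, and everything else
is fixed. Lemmas~\ref{lem:code}, \ref{lem:accept} and~\ref{lem:reject} thus
prove the case $m=2$.

For $m>2$, add $m-2$ tasks with $T=D=C=1$. If $u$ is accepting, release them
back to back. Either one of their jobs waits and misses, or $\tau(u)$ is left
with exactly two processors and Lemma~\ref{lem:accept} applies.

Let $u$ be rejecting. Up to the first miss, the two active jobs of $\tau(u)$
with highest priority always run. By induction on priority, as in the
predictability argument of~\cite{HL}, every job of $\tau(u)$ is always at least
as advanced as on two processors. So none of them misses, and short jobs finish
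at least $H>1$ before their deadlines. Only $B$, $Q$ and the $m-3$ other added
tasks can then precede an added job, which therefore never waits.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

For global EDF on two or more processors, each automaton
$A(k\tau,\mathsf{Run}_{\mathrm{EDF}})$ can be searched, but the safety of the
whole family is undecidable. Better simulation relations can speed up the
search for a given clock. They cannot yield an exact test in continuous time
that always terminates. This separates EDF from fixed-priority scheduling, for
which such a test exists under constrained deadlines~\cite{SL}.

Our task sets are very large, and the least number of tasks for which the
problem is undecidable remains open. The proof also uses deadlines much shorter
than periods, so it does not cover implicit deadlines. Finally, the execution
time of $B$ leaves no margin. The result therefore does not rule out tests that
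are exact up to a small increase in processor speed.

\appendix
\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Let $\theta=n_0(\delta+2\eta+2)$. For an integer $t$, call the step $[t,t+1]$
of a trace \emph{calm} if no offset grows by more than $\theta$ during it. We
first show that the wires sit in their slots during a calm step, up to a
reflection. This fixes $W$.

\begin{lemma}\label{lem:rigid}
If $W$ is large enough, then every calm step has a number $\xi$ and a sign such
that, throughout the step, all offsets of tasks in slot $j$ lie within $W/8$ of
$\xi\pm jW$, for every $j$.
\end{lemma}
\begin{proof}
Let $\xi(q,j)$ be the offset of the head of $q[j]$ at the start of the step,
divided by $W$. Every test occurs during the step. The solo tests put all
offsets of $q[j]$ in the step within $2\theta+1$ of $W\xi(q,j)$. The pair tests
then give, up to errors $O(\theta/W)$,
\begin{align*}
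1\leq|\xi(q,i)-\xi(q,j)|&\leq\max\{2,|i-j|\}&&(i\neq j),\\
|\xi(q,i)-\xi(q',j)|&\leq|i-j|&&(|i-j|\geq2).
\end{align*}
This system does not depend on $W$ or $u$, and it bounds all differences. By
compactness modulo translation, it suffices to show that its exact solutions
have the form $\xi(q,j)=\xi_0\pm j$, with $\xi_0$ and the sign common to all
registers.

For one register $q$, the $s+1$ numbers are at least $1$ apart and span at most
$s$. They thus form a progression of step $1$, whose extremes must be slots $0$
and $s$. Translate and reflect so that $\xi(q,0)=0$ and $\xi(q,s)=s$. The
distances to the extremes force $\xi(q,j)=j$ for $2\leq j\leq s-2$. The bound
$\xi(q,1)\leq2$ settles the two other slots, as $s\geq7$.

Likewise, any other register has $\xi(q',j)=\xi_0\pm j$. With the minus sign,
the slot pairs $(0,2)$ and $(s,s-2)$ would give $2s-4\leq\xi_0\leq4$, which is
impossible. With the plus sign, the pairs $(0,s)$ and $(s,0)$ give $\xi_0=0$.
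\end{proof}

\begin{lemma}\label{lem:calm}
If $u$ is rejecting, then over any $L'\geq1$ consecutive calm steps every
offset grows by at least $L'\delta-2\eta-2$.
\end{lemma}
\begin{proof}
Consecutive calm steps share an endpoint, so they have the same sign. Reversing
time and negating all offsets turns a trace into a trace, preserves growth, and
changes the sign. We may therefore assume that the sign is positive. The
\emph{value} of a task in slot $j$ is its offset minus $jW$. Values are
nondecreasing, and within a step they differ by at most $W/4$. Heads with
values $v$ and $v'$ thus overlap by $W-|v-v'|$ if they are in the same slot,
and by $(v-v')^+$ if they are in slots $j$ and $j+1$. Heads in more distant
slots do not overlap.

We propagate lower bounds on values, at first taking every $\epsilon$ to be
zero. A solo test passes a bound from either task of a wire to both. The pair
test of $q[j]$ and $q[j+1]$ passes it from the first head to the second. A pair
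test of $q'[0]$ and $q[s]$ with bound $sW-\alpha$ turns a bound $v$ on both
tasks of $q[s]$ into a bound $v+\alpha$ on some task of $q'[0]$. This includes
the case $q'=q$ and $\alpha=0$. By going twice around the slots, a fixed
sequence of tests thus spreads a bound from any one task of a register to all
of them.

Write $q\succeq v$ once all tasks of $q$ have value at least $v$. After
spreading, we have the following rules.
\begin{enumerate}
\item If $q\succeq v$, then $q'\succeq v-\eta$ for any register $q'$. Moreover
$q'\succeq v+\alpha$ for each constraint $q'\geq q+\alpha$ in (\ref{eq:shift}).
\item If $z_0\succeq v-4$ and $z_1\succeq v-4$, then $z_a\succeq v$ for some
$a$. Indeed, the two heads of the choice test have values at least $4$ apart.
\item If the operands of $y_{a,i}$ satisfy $q_j\succeq v_j$, then
$y_{a,i}\succeq\frac1K\sum_jv_j-6$. Indeed, the mean test gives this bound on
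the average of $K$ heads of $y_{a,i}$, and hence on one of them.
\item If $x_i'\succeq v_i$ for all $i$ before the latch, then $x_i\succeq v_i$
for all $i$ after it.
\end{enumerate}
Suppose that $x_i\succeq X_i$ for all $i$. Rules 1 and 2 give $z_a\succeq X_0$
for some $a$. Rules 3 and 1 then give $x_i'\succeq\Phi_a(X)_i$ for all $i$,
with this same $a$. Rule 4 transfers these bounds to the $x_i$.

Now take any head or tail, with register $q$ and initial value $v$. At the
beginning of the first step we derive $x_i\succeq v-\eta$ for all $i$. In each
step we apply one map $\Phi_a$ as above, using the latch in the middle of the
step. These maps commute with adding a constant to all coordinates, so
Lemma~\ref{lem:orbit} gives $x_0\succeq v-\eta+L'\delta$ after the last latch.
Rule 1 then gives $q\succeq v-2\eta+L'\delta$.

The number of tests that this derivation uses in half a step is bounded in
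terms of $d$ and $K$ alone. Let $R\geq3$ be such a bound. Every test other than
the latch has a prime larger than $2R$, so it occurs in every open subinterval
of a step of length $1/(2R)$. The required occurrences therefore exist in the
required order.

Finally, we restore the errors. Each inference is monotone and commutes with
subtracting a constant from all its bounds. Using an occurrence thus adds at
most $2\epsilon$ to the largest error so far. Each occurrence is used at most
once, so the total error is less than $2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $\nu$ be the number of steps that are not calm, and let $n_1\leq n_0$ be
the number of heads and tails. The calm steps form at most $\nu+1$ stretches.
By Lemma~\ref{lem:calm}, the sum of all offsets grows by at least
\[
n_1\bigl((L-\nu)\delta-(\nu+1)(2\eta+2)\bigr)+\nu\theta
\;\geq\; n_1(L\delta-2\eta-2).
\]
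Some offset grows by at least the average.
\end{proof}

\end{document}
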